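\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage{booktabs}
\setcopyright{none}
\newtheorem{problem}{Problem}
\newtheorem*{approach}{Approach}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Sigmoid coordinates: a short proof of the Verisig decidability theorem for networks with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Ivanov, Weimer, Alur, Pappas and Lee that real-arithmetic output properties are decidable for sigmoid networks with one hidden layer and interval inputs. The theorem needs rational hidden weights, an algebraic output layer, and rational exponentials of the hidden biases and of the scaled interval endpoints. The original proof rescales the inputs, exponentiates them, adds reciprocal variables and clears denominators. We instead apply the sigmoid itself to every variable. A single identity then turns each linear constraint into a polynomial one, whether it describes a neuron or an input bound, and Tarski's procedure applies. Using the transcendence of $e$, we also prove decidability for networks with one hidden layer and rational parameters over rational polyhedra, a case that the original theorem does not cover.
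\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
When a deep neural network (DNN) controls a safety-critical system, one would like to know whether any admissible input can produce an unsafe output. For piecewise-linear activations, this reachability question can be answered exactly by solvers built on linear arithmetic~\cite{katz17}. Smooth activations such as the sigmoid are harder to treat because they involve the exponential function. Indeed, for networks that combine the sigmoid with certain other activations, decidability of verification is equivalent to Tarski's exponential function problem~\cite{isac23}.

Networks with one hidden layer admit an unconditional result. In the paper that introduced Verisig, Ivanov et al.~\cite[Theorem~3.3]{verisig} proved that reachability is decidable for such networks, given interval inputs and rationality conditions on the data (restated in Theorem~\ref{thm:main}). Following work on hybrid systems~\cite{lafferriere99}, they remove the exponentials by changing variables and then appeal to Tarski's decision procedure~\cite{tarski51}. Theirs is the simplest proof known to us. Similar exponential substitutions have been used to bound the VC dimension of shallow networks~\cite{bartlett96} and to study their decision boundaries~\cite{lezeau26}.

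An exponential substitution does not produce polynomials directly, however. Negative weights become negative powers, and each neuron becomes a quotient. The original proof therefore rewrites the property four times and recomputes the input intervals three times.

To avoid these steps, we use the sigmoid $\sigma$ as the change of variables. In these coordinates, negation is the polynomial map $s \mapsto 1-s$, and the output of a neuron is just a variable. The sign of a sum is found by comparing two products. This last fact is the classical additivity of log-odds (see, e.g.,~\cite{good85}), and the plan of reducing to Tarski's theorem is that of~\cite{lafferriere99,verisig}. Our observation is that the log-odds rule carries out the entire reduction in one step.

This paper thus makes two contributions: 1) we reprove the theorem of~\cite{verisig} at full strength from a one-line lemma and Tarski's theorem; 2) we show, for one hidden layer with rational weights and an algebraic output layer, that reachability is also decidable when the hidden biases are rational and the inputs satisfy a Boolean combination of rational linear inequalities. The second result takes up the suggestion in~\cite[Section~3.2]{verisig} to go beyond interval constraints.

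Section~\ref{sec:problem} fixes the model and the problem. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:rational} treats rational parameters. Section~\ref{sec:comparison} compares the proof with the exponential substitution, and Section~\ref{sec:conclusion} discusses its limits.

\section{Problem Formulation}
\label{sec:problem}
This section describes the language in which properties are written, the networks under study, and the decision problem. We keep the notation of~\cite{verisig}.

\subsection{Real Arithmetic}
\label{sec:arithmetic}
An \emph{$\mathcal{R}$-formula} is a first-order formula over $(\mathbb{R},<,+,-,\cdot,0,1)$. Every polynomial equation or inequality with rational coefficients can be written as one. We use the following classical result.

\begin{theorem}[Tarski~\cite{tarski51}]
\label{thm:tarski}
There is an algorithm that converts any $\mathcal{R}$-formula into an equivalent quantifier-free one with no new free variables. In particular, the truth of $\mathcal{R}$-formulas without free variables is decidable.
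\end{theorem}

\subsection{Network Model}
\label{sec:model}
Let $\sigma(t) = 1/(1+e^{-t})$, applied to vectors entry by entry. A \emph{DNN with one hidden layer} of $N$ neurons is a map $h:\mathbb{R}^p \to \mathbb{R}^q$ of the form
\[
h(y) = W_2\,\sigma(W_1y + b_1) + b_2 .
\]
We write $b_1^i$ for entry $i$ of $b_1$. Throughout, the output relation $u = W_2s + b_2$ is given by an $\mathcal{R}$-formula, i.e., $W_2$ and $b_2$ have real algebraic (for instance, rational) entries.\footnote{This convention is implicit in the statement of~\cite[Theorem~3.3]{verisig} and is used explicitly in its proof. Some such convention is necessary: if $W_2 = 0$ and $q=1$, deciding $u < r$ for all rational $r$ amounts to computing $b_2$.}

\subsection{Problem Statement}

\begin{problem}
\label{prob:reach}
Given a DNN $h$ as in Section~\ref{sec:model}, an input set $I_y \subseteq \mathbb{R}^p$ and an $\mathcal{R}$-formula $\psi(u)$, decide whether
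\[
\big(\exists y \in I_y : u = h(y)\big) \Rightarrow \psi(u)
\]
holds for all $u \in \mathbb{R}^q$.
\end{problem}

\begin{approach}
The inputs $y$ and the pre-activations $x = W_1y+b_1$ are subject to linear constraints only. We rewrite each of these as a polynomial constraint on $v = \sigma(y)$ and $s = \sigma(x)$. The output $u = W_2s+b_2$ needs no rewriting.
\end{approach}

\section{Decidability Using Sigmoid Coordinates}
\label{sec:proof}
Section~\ref{sec:sums} presents the identity behind the approach. Section~\ref{sec:single} uses it to prove the theorem, and Section~\ref{sec:example} works through an example.

\subsection{Sums as products of sigmoids}
\label{sec:sums}
Since $\sigma(t) = e^t/(1+e^t)$ and $\sigma(-t) = 1/(1+e^t)$, we have
\[
\sigma(-t) = 1-\sigma(t) \qquad\text{and}\qquad \sigma(t) = e^t\sigma(-t).
\]

\begin{lemma}
\label{lem:sign}
For all real $t_1,\dots,t_k$, the sum $t_1+\dots+t_k$ has the same sign (negative, zero or positive) as
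\[
\sigma(t_1)\cdots\sigma(t_k) - \sigma(-t_1)\cdots\sigma(-t_k).
\]
\end{lemma}

\begin{proof}
The difference is $e^{t_1+\dots+t_k}-1$ times the positive number $\sigma(-t_1)\cdots\sigma(-t_k)$.
\end{proof}

\subsection{One hidden layer with interval inputs}
\label{sec:single}
We can now prove the theorem of Ivanov et al. The biases and endpoints are specified to the algorithm by the rational numbers named in the statement.

\begin{theorem}[{\cite[Theorem~3.3]{verisig}}]
\label{thm:main}
Let $h$ be a DNN with one hidden layer as in Section~\ref{sec:model}. Suppose $W_1$ is rational, and let $d_0$ be the product of the denominators of its entries. Let $I_y = [\alpha_1,\beta_1]\times\dots\times[\alpha_p,\beta_p]$. If all $e^{b_1^i}$, $e^{\alpha_j/d_0}$ and $e^{\beta_j/d_0}$ are rational, then an $\mathcal{R}$-formula defining $h(I_y)$ can be computed, and Problem~\ref{prob:reach} is decidable.
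\end{theorem}

\begin{proof}
Call $b_1^i$, $\alpha_j$ and $\beta_j$ the \emph{constants}. For each constant $c$, the number $e^c$ is a given rational or its $d_0$-th power, so $\sigma(c)$ is a rational that we can compute. Consider the linear system
\[
y - \alpha \ge 0, \qquad \beta - y \ge 0, \qquad W_1y + b_1 - x = 0 .
\]
After multiplication by a positive integer, the left side of each row is a sum $t_1+\dots+t_k$ in which every term is, up to sign, a variable or a constant (terms may repeat). By Lemma~\ref{lem:sign} and $\sigma(-t) = 1-\sigma(t)$, the row is equivalent to a polynomial constraint, with rational coefficients, on $v = \sigma(y)$ and $s = \sigma(x)$.

Let $\theta(v,s)$ be the conjunction of these constraints. Since $\sigma$ maps $\mathbb{R}$ onto $(0,1)$, the set $h(I_y)$ is defined by the $\mathcal{R}$-formula
\[
\rho(u) \equiv \exists (v,s) \in (0,1)^{p+N} : \theta(v,s) \wedge u = W_2s+b_2 .
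\]
Theorem~\ref{thm:tarski} decides $\forall u : \rho(u) \Rightarrow \psi(u)$.
\end{proof}

\begin{remark}
Tarski's theorem is the only outside result used, here and in the original proof. It plays no part in removing the exponentials. The decidability of real arithmetic also cannot be bypassed, since it is the special case of Theorem~\ref{thm:main} in which $\psi$ has no free variables.
\end{remark}

\subsection{Illustrative Example}
\label{sec:example}
Consider a neuron with one fractional and one negative weight,
\[
x = \tfrac12 y_1 - y_2 + b, \qquad b = \ln 3, \qquad y_1,y_2 \in [0,\ln 4].
\]
Its row, multiplied by 2, reads
\[
y_1 - y_2 - y_2 + b + b - x - x = 0 .
\]
Since $\sigma(b) = 3/4$, Lemma~\ref{lem:sign} translates this term by term into
\[
v_1(1-v_2)^2\big(\tfrac34\big)^2(1-s)^2 = (1-v_1)\,v_2^2\,\big(\tfrac14\big)^2s^2 .
\]
The same rule turns $\ln 4 - y_j \ge 0$ into $\frac45(1-v_j) \ge \frac15v_j$, i.e., $v_j \le \frac45$, and it turns the lower bound into $v_j \ge \frac12$. As a check, the input $y = (\ln 4, 0)$ gives $v = (\frac45,\frac12)$, and the equation becomes $36(1-s)^2 = s^2$. Its only root in $(0,1)$ is $s = \frac67 = \sigma(\ln 6)$, as expected.

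\section{DNNs with Rational Parameters}
\label{sec:rational}
By Hermite's theorem that $e$ is transcendental~\cite{hermite73}, $e^c$ is irrational for every rational $c \ne 0$. Hence Theorem~\ref{thm:main} does not apply as soon as one hidden bias or one endpoint is a nonzero rational, e.g., a nonzero floating-point number. Ivanov et al.\ point out that the parameters can be perturbed to meet their hypotheses, but a perturbation may change the answer to Problem~\ref{prob:reach}.

This section shows that no perturbation is needed. With rational data, the only constant required in the proof above is the number~1. The resulting coefficient $\sigma(1)$ is handled by the standard method for a computable transcendental number (see~\cite{gallego25} for related decision procedures).

\begin{theorem}
\label{thm:rational}
Let $h$ be a DNN with one hidden layer as in Section~\ref{sec:model}, with $W_1$ and $b_1$ rational. Let $I_y$ be given by a Boolean combination $\xi(y)$ of inequalities $a^\top y + c \ge 0$ with $a \in \mathbb{Q}^p$ and $c \in \mathbb{Q}$. Then Problem~\ref{prob:reach} is decidable.
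\end{theorem}

\begin{proof}
Consider the formula $\xi(y) \wedge W_1y + b_1 - x = 0$. After multiplication by a positive integer, the left side of each of its constraints is a sum of terms $\pm y_j$, $\pm x_i$ and $\pm1$. Translate each constraint by Lemma~\ref{lem:sign} as before, writing a new variable $z$ in place of $\sigma(1)$. This gives an $\mathcal{R}$-formula $\theta(v,s,z)$ such that $\theta(\sigma(y),\sigma(x),\sigma(1))$ is equivalent to the formula we started with. The property in Problem~\ref{prob:reach} therefore holds exactly when
\[
\forall u\ \forall (v,s) \in (0,1)^{p+N} : \big(\theta(v,s,z) \wedge u = W_2s+b_2\big) \Rightarrow \psi(u)
\]
is true at $z = \sigma(1)$.

Theorem~\ref{thm:tarski} converts the displayed formula into a Boolean combination of sign conditions on polynomials $P \in \mathbb{Z}[z]$. It remains to find the sign of $P(\sigma(1))$ for each nonzero $P$. The number $\sigma(1)$ is transcendental because $e = \sigma(1)/(1-\sigma(1))$ is, so $P(\sigma(1)) \neq 0$. The series for $e$ provides rational intervals that shrink to $\sigma(1)$. Evaluating $P$ on them in interval arithmetic eventually yields an interval that excludes 0, and this gives the sign.
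\end{proof}

Theorem~\ref{thm:rational} also holds for tanh activations. Indeed, the identity $\tanh(t) = 2\sigma(2t)-1$ converts such a network into a sigmoid network that satisfies the same hypotheses.

\section{Comparison with the Exponential Substitution}
\label{sec:comparison}
This section identifies which steps of the original proof have been removed. That proof passes from the initial formula $\phi_0$ through three further formulas $\phi_{\mathbb{Z}}$, $\phi_e$ and $\nu$, each with a new box and its own equivalence argument, and finally clears denominators. Table~\ref{tab:comparison} shows what happens to each step.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.37\linewidth}p{0.33\linewidth}@{}}
\toprule
Issue & Original proof~\cite{verisig} & Section~\ref{sec:single} \\
\midrule
Fractional weights & Change of variables $y \mapsto y/d_0$ & Multiply the row by an integer \\ \addlinespace
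Exponentials & Change of variables $y \mapsto e^{-y}$ & Apply $\sigma$ and Lemma~\ref{lem:sign} \\ \addlinespace
Negative weights & $p$ reciprocal variables and $2N$ index sets & $\sigma(-t) = 1-\sigma(t)$ \\ \addlinespace
Quotients & $N$ denominators shown positive and cleared & Do not arise \\ \addlinespace
Input bounds & Recomputed three times & Rows of the same system \\
\bottomrule
\end{tabular}
\caption{The two reductions to real arithmetic.}
\label{tab:comparison}
\end{table}

The original argument can be compressed by merging its first two steps into the substitution $y \mapsto e^{-y/d_0}$, which is the form used for other purposes in~\cite{lezeau26}. Even then, a neuron becomes the reciprocal of a Laurent polynomial. One must still remove the negative powers and the quotients, and transport the box by a separate argument. In sigmoid coordinates, each constraint is polynomial as soon as it is written down, and one rule covers both neurons and input bounds. The coordinates also do not depend on the weights, so further linear constraints can be added without changing them, as in Theorem~\ref{thm:rational}.

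Both proofs ultimately rest on $e^{a+b} = e^ae^b$, and the gain is in the argument rather than in running time. In both reductions, the degrees of the polynomials can be exponential in the bit length of the weights.

\section{Conclusion and Future Work}
\label{sec:conclusion}
We reproved the decidability theorem of~\cite{verisig} by applying the sigmoid to every variable of a linear system. The same translation, combined with the transcendence of $e$, decides reachability for networks with one hidden layer and rational parameters under rational linear input constraints.

The method works because no quantity $t$ has to appear in the final formula together with $\sigma(t)$. Two natural extensions lose this feature. The first is a second hidden layer, whose pre-activations are linear in $s$ and would thus bring in $\sigma(s)$. The second is polynomial input constraints. Already for $h(y) = \sigma(y)$, the input constraint $P(y) = 0$ and the property $\bigvee_j u_j \neq a_j/(1+a_j)$ ask whether an integer polynomial $P$ is nonzero at $(\ln a_1,\dots,\ln a_p)$, for given positive rationals $a_j$. Our argument does not address either extension.

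\end{document}
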